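\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bbm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Z}{\mathcal{Z}_\infty}
\newcommand{\LT}{\mathcal{L}^\tau}
\newcommand{\W}{\overline{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the tail of a multivariate renewal-reward process with delays, discounting and bounded or NBU inputs: Applications to IBNR reserves and infinite server queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Batches of dependent inputs arrive at renewal epochs, and each input is discounted and remains in the system for a random delay. Rabehasaina and Woo proved that the rescaled total converges in distribution to a light tailed vector. We bound the tail of this vector from both sides by means of one explicit convex function $I$. We assume that delays and interarrival times have finite means, and that the interarrival distribution function is nonlattice and $O(x^\alpha)$ at the origin for some $\alpha>0$. Suppose that inputs are bounded, and that there is no discounting or the delay distribution functions are concave. Then the probability of exceeding a large vector $v$ lies between $e^{-I(v+C\one)}$ and $e^{-I(v-C\one)}$ for a constant $C$. This gives all quantiles of the stationary $GI/G/\infty$ queue up to a bounded error. If interarrival times can be arbitrarily small, a version with a small relative error in $v$ holds for general delays and discounting. It covers joint tails for bounded inputs, and marginal tails for New Better than Used (NBU) inputs. The lower bounds are obtained by splicing independent renewal sequences with a necklace splitting theorem.
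\end{abstract}

\section{Introduction and notation}\label{sec:intro}

The claims that an insurer has incurred but that are not yet reported (IBNR), and the customers present in an infinite server queue, are described by the same sum over past arrivals. Reserves and capacities are set from the upper tail of this sum. In this paper we study that tail in the long run, for renewal arrivals.

The model is that of \cite{RW}. Arrivals occur at $T_i=\tau_1+\cdots+\tau_i$, $i\ge1$, with $T_0=0$, and $N_t$ counts those in $(0,t]$. The $\tau_i$ are iid copies of $\tau>0$, which has a nonlattice distribution function $F$, a finite mean and Laplace transform $\LT$. Arrival $i$ brings the inputs $(X_{i,1},\ldots,X_{i,k})$, an independent copy of a nonnegative vector $X=(X_1,\ldots,X_k)$. The input of type $j$ has delay $L_{i,j}$, a copy of $L_j\ge0$, which has distribution function $W_j$ and a finite mean. The interarrival times, the input vectors and the individual delays are mutually independent, and no $X_j$ or $L_j$ vanishes a.s. For a force of interest $\delta\ge0$, the rescaled discounted total $\tilde Z(t)$ has coordinates
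\[
\tilde Z_j(t)=\sum_{i=1}^{N_t}e^{\delta(t-T_i-L_{i,j})}X_{i,j}\ind_{\{T_i+L_{i,j}>t\}},\qquad j=1,\ldots,k.
\]
The case $k=1$, $X=1$, $\delta=0$ is the $GI/G/\infty$ queue.

The main theorem of \cite{RW} assumes that {\bf (A1)} $F$ has a bounded density and {\bf (A2)} the $X_j$ are bounded or NBU, the latter meaning $\P(X_j>x+y)\le\P(X_j>x)\P(X_j>y)$ for $x,y\ge0$. It states that $\tilde Z(t)$ converges in distribution to a light tailed vector $\Z$, whose joint moments $\chi_n$ are the limits of those of $\tilde Z(t)$. The proof uses factorial bounds on the moments, and so gives an exponential upper bound on the tail. The convergence in distribution also follows, without {\bf (A1)} and {\bf (A2)}, from a general theorem of \cite{IMM}. Our contribution concerns the other part of the statement: we find how light the tail is, and how fast the marginal moments grow.

Earlier results on this question need special distributions or another asymptotic regime. The transform of $\Z$ is explicit for Poisson arrivals \cite{RW}, and the $GI/M/\infty$ queue was solved in \cite{T}. High levels of renewal shot noise with exponential marks and exponential decay were studied in \cite{B} and \cite{WZ}. Finiteness of exponential moments of shot noise with nondecreasing responses was characterized in \cite{AIM}. Tails of sums of independent indicators, which is what the queue becomes once the arrival times are fixed, are treated in \cite{IK}. The closest work is that of Glynn \cite{G}, extended to sample paths in \cite{BCL}. It gives logarithmic asymptotics for the $GI/G/\infty$ queue as the arrival rate tends to infinity, and our function $K$ in \eqref{KI} is Glynn's limiting cumulant written for the present model. We show that it also governs the tail of a fixed system. We know of no earlier two-sided estimate of this kind for general interarrival and service distributions, even for the $GI/G/\infty$ queue.

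\medskip
\noindent{\bf Notation.} Inequalities and minima of vectors are coordinatewise, $\one=(1,\ldots,1)$, and $|v|=\sum_j|v_j|$. We write $M_X(s)=\E e^{\ip sX}$ and $\W(x)=\P(\max_jL_j>x)$. A batch of age $x\ge0$ contributes
\[
Y(x)=\big(X_je^{-\delta(L_j-x)}\ind_{\{L_j>x\}}\big)_{j=1,\ldots,k}.
\]
With iid copies $Y_i$ of $Y$, we have $\tilde Z(t)=\sum_{i=1}^{N_t}Y_i(t-T_i)$. Let $S$ be an independent random variable with density $(1-F(x))/\E\tau$, and put
\[
\Z=\tilde Z(\infty)=\sum_{i\ge0}Y_i(S+T_i).
\]
Let $\Lambda$ be the inverse of $-\log\LT$, so that $e^a\LT(\Lambda(a))=1$. It is a convex increasing bijection of $[0,\infty]$. For $s\in[0,\infty)^k$ and $v\in\R^k$, define
\begin{equation}\label{KI}
g_s(x)=\log\E e^{\ip s{Y(x)}},\qquad K(s)=\int_0^\infty\Lambda(g_s(x))\,dx,\qquad I(v)=\sup_{s\ge0}\{\ip sv-K(s)\}.
\end{equation}
The functions $K$ and $I$ are convex, nondecreasing and zero at the origin. We denote by $\Lambda_r$ and $K_r$ the functions obtained when $\tau$ is replaced by $\tau\wedge r$. Constants $C$ may change from line to line, and $C_k$ depends only on $k$. The following assumptions are used only where stated:
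\begin{align*}
\textbf{(B1)}\quad&F(x)=O(x^\alpha)\text{ as }x\downarrow0,\text{ for some }\alpha>0,\\
\textbf{(B2)}\quad&\delta=0,\text{ or every }W_j\text{ is concave on }[0,\infty),\\
\textbf{(B2')}\quad&F(x)>0\text{ for all }x>0.
\end{align*}
Assumption {\bf (B1)} is weaker than {\bf (A1)}, since it allows atoms and unbounded densities. Under {\bf (B1)} we set
\[
q=\lceil1/\alpha\rceil,\qquad \kappa=\inf_{x:F(x)>0}\P(S\le x)/F(x)^q\in(0,1].
\]
Assumption {\bf (B2)} covers all queueing models, as well as discounted models whose delays have nonincreasing densities.

\medskip
\noindent{\bf Structure of paper.} Section \ref{sec:prelim} gives an exponential inequality and recovers the theorem of \cite{RW} from it. The main results, Theorems \ref{th:sharp} and \ref{th:general}, are in Section \ref{sec:main}. Section \ref{sec:single} evaluates them for unit inputs, and Section \ref{sec:app} applies them to quantiles and to heavy traffic. The longer proofs are collected in Section \ref{sec:proofs}.

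\section{Exponential inequality and convergence}\label{sec:prelim}

We begin with an inequality of Lundberg type that is uniform in time.

\begin{lemma}\label{lem:upper}
Let $s\ge0$ and $M_X(s)<\infty$. For all $t\in[0,\infty]$, $z\in\R$ and $r>0$,
\begin{equation}\label{lundberg}
\P\big(\ip s{\tilde Z(t)}\ge z\big)\le M_X(s)\exp\{K_r(e^{\delta r}s)-z\}.
\end{equation}
Under {\bf (B2)}, $K_r(e^{\delta r}s)$ may be replaced by $K(s)$.
\end{lemma}

\begin{prop}\label{prop:conv}
As $t\to\infty$, $\tilde Z(t)$ converges in distribution to $\Z$. If $s\ge0$ and $M_X(\rho s)<\infty$ for some $\rho>1$, then $\E e^{\ip s{\tilde Z(t)}}\to\E e^{\ip s\Z}<\infty$. If all $X_j$ are light tailed, the joint moments of $\tilde Z(t)$ converge to the joint moments $\chi_n$ of $\Z$. The moment generating functions of $\mathcal Z_{\infty,j}$ and $X_j$ have the same abscissa of convergence.
\end{prop}
\begin{proof}
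See Section \ref{pf:prelim} for both statements.
\end{proof}

The first assertion is a special case of \cite{IMM}. Bounded and NBU variables are light tailed, so the proposition contains the theorem of \cite{RW}.

\section{General results: Two-sided bounds for the tail}\label{sec:main}

Our first theorem locates the joint tail up to a bounded shift of the level.

\begin{theorem}\label{th:sharp}
Suppose that {\bf (B2)} holds and that $X\le b\one$ a.s.\ for a constant $b$.
\begin{enumerate}
\item[(i)] For all $v\in[0,\infty)^k$ and $t\in[0,\infty]$,
\[
\P(\tilde Z(t)\ge v)\le e^{-I(v-b\one)}.
\]
\item[(ii)] If {\bf (B1)} also holds, then for all $v\in[0,\infty)^k$,
\[
\P(\Z\ge v)\ge\kappa\,(2+q+|v|/b)^{-C_k}\,e^{-I(v+(C_k+q)b\one)}.
\]
\item[(iii)] If {\bf (B1)} also holds, there is a constant $C$ such that, for all $v\ge0$ with $|v|$ large enough,
\[
e^{-I(v+C\one)}\le\P(\Z\ge v)\le e^{-I(v-b\one)}.
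\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Sections \ref{pf:splice} and \ref{pf:sharp}.
\end{proof}

The constants in (i) and (ii) do not depend on the delays or on the arrival rate. The second theorem allows general delays together with discounting, and includes NBU inputs.

\begin{theorem}\label{th:general}
Suppose that {\bf (B1)} and {\bf (B2')} hold, and that either $X$ is bounded, or $k=1$ and $X$ is NBU. Then $I$ is finite, and for every $\rho>1$ there is a constant $C$ such that
\begin{equation}\label{general}
C^{-1}e^{-I(\rho v)}\le\P(\Z\ge v)\le Ce^{-I(v/\rho)},\qquad v\in[0,\infty)^k.
\end{equation}
The upper bound also holds for $\tilde Z(t)$, uniformly in $t$.
\end{theorem}
\begin{proof}
See Section \ref{pf:general}.
\end{proof}

Each coordinate of the model is a model with $k=1$. Hence Theorem \ref{th:general} describes every marginal tail under {\bf (A1)}, {\bf (A2)} and {\bf (B2')}. It also determines the growth of the marginal moments.

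\begin{cor}[Growth of the limiting moments]\label{cor:moments}
Under the assumptions of Theorem \ref{th:general} with $k=1$,
\[
\chi_n^{1/n}\sim u_n:=\sup_{v>0}v\,e^{-I(v)/n},\qquad n\to\infty.
\]
\end{cor}
\begin{proof}
By \eqref{general}, $\chi_n\ge\sup_vv^n\P(\Z\ge v)\ge C^{-1}(u_n/\rho)^n$. Convexity gives $I(v/\rho)\ge\rho I(v/\rho^2)$, so
\[
\chi_n\le1+n\int_1^\infty v^n\P(\Z\ge v)\,dv\le1+Cn(\rho^2u_n)^n\int_0^\infty e^{-(\rho-1)I(v/\rho^2)}dv.
\]
The last integral converges because $K(s)<\infty$ for some $s>0$, and $u_n\to\infty$ because $I$ is finite. Take $n$th roots, let $n\to\infty$, and then let $\rho\downarrow1$.
\end{proof}

The next example satisfies {\bf (A1)} and {\bf (A2)}. It shows that {\bf (B2)} and {\bf (B2')} cannot both be dropped.

\begin{example}
Let $k=1$, $X=1$ and $\delta=10$. Let $\tau$ be uniform on $[1/2,3/2]$, and let $\P(L_1=j)$ be proportional to $\exp(-e^j)$, $j\ge1$. With probability at least $\exp(-Ce^n)$, for every $j\le n$ the age $S+T_{j-1}$ lies in $(j-1/20,j)$ and the corresponding delay equals $j$. In that case $\Z\ge n/2$, so $-\log\P(\Z\ge v)\le Ce^{2v}$.

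On the other hand $\Lambda(a)\le2a$. For $s\ge1$, use $g_s(x)\le se^{-10(\lceil x\rceil-x)}$ when $x\le\log(2s)$, and $g_s(x)\le e^s\W(x)$ otherwise. This gives $K(s)\le s(\log(2s)+1)/5+C$, hence $I(v)\ge e^{5v-2}/10-C$. The upper bounds of both theorems therefore fail.
\end{example}

\begin{remark}
Some shift of the level is unavoidable in Theorem \ref{th:sharp}(iii). For the $GI/G/\infty$ queue under {\bf (B2')}, $\P(\Z\ge v)$ is constant on $(n,n+1]$, whereas $I(n+1)-I(n)\to\infty$. We do not obtain exact prefactors, and we do not treat joint tails of unbounded inputs.
\end{remark}

\section{Single input: Explicit asymptotics}\label{sec:single}

In this section $k=1$ and $X=1$, and we assume that
\begin{equation}\label{regular}
\LT(u)\sim au^{-\alpha},\qquad u\to\infty,
\end{equation}
with $a,\alpha>0$. This holds when $F(x)\sim ax^\alpha/\Gamma(1+\alpha)$ at the origin, as for gamma and Weibull distributions. It implies {\bf (B2')}, and also {\bf (B1)} because $F(x)\le e\LT(1/x)$. Put $G(y)=\Lambda(\log(1+y))$.

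\begin{cor}[The $GI/G/\infty$ queue]\label{cor:queue}
Assume \eqref{regular} and $\delta=0$. Consider the two cases
\begin{enumerate}
\item[(a)] $\int_0^\infty\W(x)^{1/\alpha}dx<\infty$, with $\nu=\alpha$ and $B=\int_0^\infty(a\W(x))^{1/\alpha}dx$;
\item[(b)] $\W(x)\sim wx^{-\beta}$ for some $w>0$ and $1<\beta<\alpha$, with $\nu=\beta$ and $B=\int_0^\infty G(wx^{-\beta})\,dx$.
\end{enumerate}
In each case, as $n\to\infty$,
\[
\P(\Z\ge n)^{1/n}\sim\Big(\frac{eB}{\nu n}\Big)^{\nu},\qquad \chi_n^{1/n}\sim\frac{n}{e\nu\log n}.
\]
\end{cor}

Thus the exponent $\nu$ is set by the short interarrival times in case (a), and by the long service times in case (b). With exponential delays, discounting adds a logarithmic factor.

\begin{cor}[Exponential delays with discounting]\label{cor:exp}
Assume \eqref{regular}, $\delta>0$ and $\W(x)=e^{-\mu x}$. Then
\[
\P(\Z\ge v)^{1/v}\sim a\Big(\frac e{\mu v}\Big)^\alpha\frac{\mu}{\alpha\delta\log v},\qquad v\to\infty.
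\]
\end{cor}
\begin{proof}
See Section \ref{pf:cor} for both corollaries.
\end{proof}

\section{Applications}\label{sec:app}

In this section {\bf (B1)} and {\bf (B2)} hold and $X\le b\one$.

\subsection{Reserves and capacities}
Let $k=1$ and $p\in(0,1)$. The smallest reserve, or number of servers, that is exceeded with probability at most $p$ is $Q(p)=\inf\{v:\P(\Z>v)\le p\}$. Put
\[
\hat Q(p)=\inf_{s>0}\frac{K(s)+\log(1/p)}s.
\]
Then $I(v)>\log(1/p)$ for $v>\hat Q(p)$. Also $I(\hat Q(p))\le\log(1/p)$, so by convexity $I(v)<\log(1/p)$ for $v<\hat Q(p)$. Theorem \ref{th:sharp} and $Q\ge0$ give
\[
\hat Q(p)-C\le Q(p)\le\hat Q(p)+b\qquad\text{for all }p\in(0,1),
\]
with $C$ independent of $p$. The rule $\hat Q(p)+b$ is therefore always sufficient, and it exceeds the optimum by a bounded amount.

\subsection{Infinite server queues in heavy traffic}
Let $\Z^{(n)}$ correspond to the interarrival times $\tau_i/n$. This replaces $K$ by $nK$ and $I$ by $nI(\cdot/n)$, and leaves $q$ and $\kappa$ unchanged. If $I$ is finite near $v\ge0$, it is Lipschitz there, and Theorem \ref{th:sharp} gives
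\[
C^{-1}n^{-C_k}e^{-nI(v)}\le\P(\Z^{(n)}\ge nv)\le Ce^{-nI(v)}
\]
for large $n$. For the stationary queue with renewal input, this refines logarithmic asymptotics of the type found in \cite{G} to within a power of $n$.

\section{Proofs}\label{sec:proofs}

Directly from the definition of $Y$,
\begin{equation}\label{basic}
Y(y)\le e^{\delta(y-x)}Y(x)\quad(0\le x\le y),\qquad e^{g_s(x)}-1\le(M_X(s)-1)\W(x).
\end{equation}
If $M_X(s)<\infty$, then $g_s$ is bounded and integrable, so $K(s)$ and $K_r(s)$ are finite. We often use that $\phi(\rho s)\ge\rho\phi(s)$ when $\rho\ge1$, $\phi$ is convex and $\phi(0)=0$.

Under {\bf (B2)} we may assume that $x\mapsto Y(x)$ is nonincreasing. This is clear if $\delta=0$. Otherwise, for $u\ge0$,
\[
\P\big(e^{-\delta(L_j-x)}\ind_{\{L_j>x\}}\ge e^{-\delta u}\big)=W_j(x+u)-W_j(x)
\]
is nonincreasing in $x$. We replace this discount factor by its quantile function evaluated at an independent uniform variable, one for each $j$. The law of $Y(x)$ at each fixed $x$ is unchanged. Hence so are the laws of our sums, in which each $Y_i$ is evaluated at a single independent age.

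\subsection{Proof of Lemma \ref{lem:upper} and Proposition \ref{prop:conv}}\label{pf:prelim}

By \cite[Theorem 2.2(a)]{IMM}, if $\tau$ is nonlattice with finite mean and $V_i$ are iid c\`adl\`ag processes independent of the arrivals, with $\E[|V_0(x)|\wedge1]$ directly Riemann integrable, then $\sum_{i=0}^{N_t}V_i(t-T_i)$ converges in distribution to $\sum_{i\ge0}V_i(S+T_i)$. We take $V_i=\ip s{Y_i}$, with the original $Y_i$ and any $s\in\R^k$. The integrability condition holds since the function in question is a.e.\ continuous and at most $\W$. The term $V_0(t)$ vanishes for large $t$. The Cram\'er--Wold device gives the convergence of $\tilde Z(t)$.

For Lemma \ref{lem:upper} we use a supermartingale, in the manner of Kingman \cite{K}. The age dependent tilt is the one used for rare event simulation in \cite{SG,BL}. Put $\vartheta(x)=\Lambda_r(g_{e^{\delta r}s}(x))$. By \eqref{basic},
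\[
\vartheta(x)\ge\Lambda_r(g_s(y)),\qquad0\le x\le y\le x+r.
\]
Under {\bf (B2)} the same holds with $r=\infty$ and $\vartheta=\Lambda(g_s)$. We may assume that $\vartheta$ is integrable. For $t<\infty$ and $n\ge1$, let
\[
H_n=\exp\Big\{\sum_{i=1}^{n-1}\ip s{Y_i(t-T_i)}-\int_{t-T_n}^t\vartheta\Big\}\ind_{\{T_n\le t\}}.
\]
If $T_{n+1}\le t$ and $y=t-T_n$, then $\int_{y-\tau_{n+1}}^y\vartheta\ge(\tau_{n+1}\wedge r)\Lambda_r(g_s(y))$. Therefore, on $\{T_n\le t\}$,
\[
\E[H_{n+1}\mid T_1,\ldots,T_n,Y_1,\ldots,Y_{n-1}]\le H_n\,e^{g_s(y)}\,\E e^{-(\tau\wedge r)\Lambda_r(g_s(y))}=H_n.
\]
So $(H_n)$ is a nonnegative supermartingale with $H_1\le1$. Let $V=\sum_{1\le i<N_t}\ip s{Y_i(t-T_i)}$. The maximal inequality gives $\P(V\ge z)\le\exp\{\int_0^\infty\vartheta-z\}$ for $z>0$, and this is trivial for $z\le0$. The input vector $X'$ of batch number $N_t\vee1$ has the law of $X$ and is independent of $V$. Since $\ip s{\tilde Z(t)}\le V+\ip s{X'}$, conditioning on $X'$ proves the lemma for $t<\infty$. The bound is continuous in $z$, so it passes to the weak limit.

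If $M_X(\rho s)<\infty$, apply \eqref{lundberg} to $\sqrt\rho\,s$, with $e^{\delta r}\le\sqrt\rho$. It shows that $e^{\ip s{\tilde Z(t)}}$ is uniformly integrable. This gives the convergence of exponential moments and, taking for $s$ a small multiple of $\one$, that of the joint moments. Finally, the expected number of $i$ with $0<L_{i,j}-S-T_i\le r$ is $\E[L_j\wedge r]/\E\tau>0$. Such an $i$ thus exists with some probability $p>0$, independently of the inputs, and $\P(\mathcal Z_{\infty,j}\ge v)\ge p\,\P(X_j\ge e^{\delta r}v)$. As $r$ is arbitrary, the two abscissas agree.\hfill$\Box$

\subsection{Splicing renewal sequences}\label{pf:splice}

In this subsection $X\le\one$. We assume that for some $r\in(0,\infty]$ and $\gamma,c\in(0,1]$,
\begin{align}
&Y(x)\ge\gamma Y(y)\quad\text{whenever }0\le x\le y\le x+r,\label{H1}\\
&\P\big(T_i\in(x-r,x]\text{ for some }i\ge0\big)\ge c\quad\text{for all }x\ge0.\label{H2}
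\end{align}
Under {\bf (B2)} this holds with $r=\infty$ and $\gamma=c=1$. Under {\bf (B2')} it holds for every finite $r$, every $\gamma\le e^{-\delta r}$ and some $c>0$. Indeed, the probability in \eqref{H2} tends to $\P(S<r)>0$ as $x\to\infty$. For $x\le x_0$ it is at least $\P(\eta\le\tau<r)^{\lceil x_0/\eta\rceil}$, which is positive for small $\eta>0$.

We work first with the sum $Z^0=\sum_{i\ge1}Y_i(T_i)$, which a.s.\ has finitely many nonzero terms because $\sum_i\E\W(T_i)<\infty$. Define
\[
\ell(v)=-\log\P(Z^0\ge v),\qquad M^0(s)=\E e^{\ip s{Z^0}}=\E e^{\sum_{i\ge1}g_s(T_i)},\qquad I^0(v)=\sup_{s\ge0}\{\ip sv-\log M^0(s)\}.
\]
Put $h=k+2$ and $A=2kh+1$. The main step is to show that $\ell$ is almost convex.

\begin{lemma}\label{lem:splice}
Let $v_1,\ldots,v_h\in[0,\infty)^k$, let $p_1,\ldots,p_h\ge0$ be dyadic rationals with sum $1$, and let $z=\sum_ap_av_a$. Then
\[
\ell\big(\gamma(z-4A\one)\big)\le\sum_ap_a\ell(v_a)+A\log\frac{4+4|z|}c.
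\]
\end{lemma}

We use the theorem of Hobby and Rice \cite{HR}: for every integrable $\phi:[0,x_*]\to\R^k$ there are points $0=x_0\le x_1\le\cdots\le x_{k+1}=x_*$ such that $\sum_{i=0}^k(-1)^i\int_{x_i}^{x_{i+1}}\phi=0$. Spreading beads over intervals in order to apply it is the familiar device of necklace splitting \cite{AW}.

\begin{proof}
{\bf Step 1: Beads.} Choose $m=2^d$ such that every $mp_a$ is an integer. Take $m$ independent copies of the sequence $(\tau_i,Y_i)_{i\ge1}$, whose terms we call elements, and assign the target $v_a$ to $mp_a$ of them. Fix $N\ge1$. For a sequence with target $v$, put
\[
R_i=v\wedge\sum_{l=1}^{i\wedge N}Y_l(T_l),\qquad\sigma_0=0,\qquad\sigma_l=\min\{i>\sigma_{l-1}:|R_i-R_{\sigma_{l-1}}|\ge1\text{ or }i\ge N\}.
\]
The $\sigma_l$ are bounded stopping times. The $l$th \emph{bead} consists of the elements with $\sigma_{l-1}<i\le\sigma_l$. Its interval is $(T_{\sigma_{l-1}},T_{\sigma_l}]$, its weight is $R_{\sigma_l}-R_{\sigma_{l-1}}\in[0,2]^k$, and its label records $l$ and the sequence. A \emph{string} is a finite list of beads whose intervals are disjoint and in increasing order. Its weight is the sum of the weights of its beads. A \emph{run} of a string is a maximal stretch of consecutive beads of one sequence.

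Let $E_N$ be the event that $R_N$ equals the target in all $m$ sequences. Then
\begin{equation}\label{EN}
\lim_{N\to\infty}\P(E_N)=\exp\Big\{-m\sum_ap_a\ell(v_a)\Big\}.
\end{equation}
On $E_N$, keep in each sequence the beads whose weight has norm at least $1$. These are its first $n$ beads for some $n\le|v|$, and they form a string of weight between $v-\one$ and $v$. The $m$ values of $n$ can be chosen in at most $\prod_a(1+|v_a|)^{mp_a}\le(1+|z|)^m$ ways.

\smallskip
{\bf Step 2: One exchange.} Consider two strings of kept beads, with weights $w,w'$. They contain $n\le|w|$ and $n'\le|w'|$ beads. Spreading the weight of each bead uniformly over its interval gives two $\R^k$-valued densities. Apply the Hobby--Rice theorem to their difference. The mass of the first density on the even intervals $(x_i,x_{i+1}]$ plus that of the second on the odd intervals is then $(w+w')/2$. The same is true with the parities reversed.

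Discard the at most $2k$ beads that have one of $x_1,\ldots,x_k$ in the interior of their interval, and swap the remaining beads that lie in odd intervals. We obtain two strings with weights between $(w+w')/2-4k\one$ and $(w+w')/2$. The total number of runs increases by at most $2k$. The new lists of labels are determined by the positions of the cuts relative to the old beads. So the number of possible results is at most
\[
\big((2n+1)(2n'+1)\big)^k\le(1+|w|+|w'|)^{2k}.
\]

{\bf Step 3: Averaging all strings.} A \emph{packet} with nominal weight $u\ge0$ and deficit $\Delta$ is a family of $2^i$ strings, each of weight between $u-\Delta\one$ and $u$. Two packets of size $2^i$ are merged by pairing their strings and making $2^i$ exchanges. The result is a packet of size $2^{i+1}$ with nominal weight $(u+u')/2$ and deficit $(\Delta+\Delta')/2+4k$.

The binary expansions of the $mp_a$ divide the initial strings into packets of deficit $1$, with at most $h$ packets of each size. For $i=0,\ldots,d-1$ in turn, merge all packets of size $2^i$ in pairs, following a schedule fixed in advance. Their number is even, since no smaller packet remains and $m=2^d$. By induction there are at most $h$ merges at each stage, so there are at most $hm$ exchanges in all.

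The sum of the nominal weights over all strings always equals $mz$, and each exchange increases the sum of the deficits by $8k$. We therefore end with $m$ strings of weight at least $z-(1+8kh)\one\ge z-4A\one$. Together they have at most $m+2khm=Am$ runs. Call the $m$ final lists of labels a \emph{pattern}, and let $\Pi$ be the set of patterns that can arise. At stage $i$, an exchange involves weights with $|w|+|w'|\le2^{d-i}|z|$. Hence
\begin{equation}\label{count}
\log\#\Pi\le m\log(1+|z|)+\sum_{i=0}^{d-1}2kh\,2^i\log\big(2^{d-i}(1+|z|)\big)\le Am\log(4+4|z|).
\end{equation}
For $\pi\in\Pi$, let $E_\pi$ be the event that each list of $\pi$ is a string of weight at least $z-4A\one$. We have shown that $E_N\subset\bigcup_{\pi\in\Pi}E_\pi$.

\smallskip
{\bf Step 4: Reassembly.} Fix $\pi\in\Pi$. Consider its labels together with all earlier labels of the same sequences. Order them by the left endpoints of their intervals in one fixed outcome of $E_\pi$, breaking ties arbitrarily. This order is deterministic, and it agrees with the order within each original sequence and within each list of $\pi$.

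For an arbitrary outcome we now build $m$ new sequences, one for each list, with the help of an independent auxiliary sequence of elements. The length of a finite sequence is the sum of its $\tau$'s. Go through the labels in the fixed order. If a label is not in $\pi$, read its bead and discard it. Otherwise let $y$ be the left endpoint of its interval, which is already known. \emph{Pad} the new sequence of its list with auxiliary elements until the length exceeds $y-r$, adding none if it already does. Then read the bead and append it. When all labels have been treated, deal further auxiliary elements to the new sequences in turn.

At each step, the source and the destination of the next element are determined by the elements already read. Let $\phi_{n,i}$ be bounded positive functions of an element with mean one, all but finitely many identically $1$. Evaluate $\phi_{n,i}$ at the $i$th element of the $n$th new sequence, and take the product over the elements delivered so far. This is a bounded martingale, so its limit has mean one. It follows that the new sequences are independent copies of $(\tau_i,Y_i)_{i\ge1}$.

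Call a padding successful if it ends with length at most $y$. Condition on original sequences belonging to $E_\pi$. If the earlier paddings were successful, the current length is at most the right endpoint of the previous bead of the list (or is zero), and so is at most $y$. By \eqref{H2}, the next padding succeeds with conditional probability at least $c$. Inside a run it succeeds automatically, since the length is already in $(y-r,y]$. Thus all paddings succeed with conditional probability at least $c^{Am}$.

In that case an element with original position $T_i$ receives a position in $(T_i-r,T_i]$. By \eqref{H1} it contributes at least $\gamma Y_i(T_i)\ge\gamma(R_i-R_{i-1})$. Each of the $m$ new copies of $Z^0$ is then at least $\gamma(z-4A\one)$, so
\[
c^{Am}\,\P(E_\pi)\le\exp\{-m\,\ell(\gamma(z-4A\one))\}.
\]
Summing over $\pi$ and using \eqref{count} and \eqref{EN} completes the proof.
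\end{proof}

Almost convexity implies that Chernoff's bound is almost attained.

\begin{lemma}\label{lem:reverse}
Assume {\bf (B1)}, \eqref{H1} and \eqref{H2}. For all $v\ge0$,
\[
-\log\P(\Z\ge\gamma^2v)\le I^0\big(v+(C_k+q/\gamma)\one\big)+C_k\log\frac{2+|v|+q/\gamma}c+\log\frac1\kappa.
\]
\end{lemma}
\begin{proof}
Fix $v\ge0$ and a real number $\lambda<\lambda_0:=\ell(\gamma(v-4A\one))-A\log((4+4|v|)/c)$. By Carath\'eodory's theorem in $\R^{k+1}$, the convex envelope of $\ell$ at $w\in\R^k$ is the infimum of $\sum_{a=1}^hp_a\ell(w_a)$ over convex combinations $w=\sum_ap_aw_a$ with all $\ell(w_a)<\infty$. Suppose that every coordinate of $w$ exceeds that of $v$. For dyadic weights $p'$ near $p$ we have $\sum_ap'_aw_a^+\ge v$. We can thus choose $0\le v_a\le w_a^+$ with $\sum_ap_a'v_a=v$, and then $\ell(v_a)\le\ell(w_a)$. Applying Lemma \ref{lem:splice} and letting $p'\to p$, we see that the envelope is at least $\lambda_0$ in a neighbourhood of $v+\one$.

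Let $\ell^*(s)=\sup_w\{\ip sw-\ell(w)\}$, which is infinite unless $s\ge0$. By the Fenchel--Moreau theorem there is $s\ge0$ with $\ip s{v+\one}-\ell^*(s)\ge\lambda$. Put $\varepsilon=1/(2+|v|)$ and $s'=(1-\varepsilon)s$. Let $\nu_j$ be the measure on $[0,\infty)$ with $\nu_j([0,x])=e^{s_j'x}$. Since $\P(Z^0\ge w)\le e^{\ell^*(s)-\ip sw}$,
\[
M^0(s')=\int\P(Z^0\ge w)\prod_j\nu_j(dw_j)\le e^{\ell^*(s)}\prod_j\int e^{-s_jx}\nu_j(dx)\le\varepsilon^{-k}e^{\ell^*(s)}.
\]
Moreover $v+\one\le(1-\varepsilon)(v+2\cdot\one)$. Hence $\lambda\le I^0(v+2\cdot\one)+k\log(2+|v|)$. Letting $\lambda\uparrow\lambda_0$ and replacing $v$ by $v+4A\one$, we get
\begin{equation}\label{rev0}
\ell(\gamma v)\le I^0(v+C_k\one)+C_k\log((2+|v|)/c).
\end{equation}

It remains to pass from $Z^0$ to $\Z$. Let $p(x,v)=\P(\sum_{i\ge1}Y_i(x+T_i)\ge v)$ and $p^*(x)=\sup_{y\ge x}p(y,v)$. For $y\ge x$, restart the walk $x+T_i$ at its first visit to $(y-r,y]$. By \eqref{H1} and \eqref{H2}, this gives $p(x,\gamma v)\ge c\,p^*(x)$. The function $p^*$ is nonincreasing, and $\P(T_q\le x)\le F(x)^q\le\kappa^{-1}\P(S\le x)$. Therefore
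\[
\P(Z^0\ge v+q\one)\le\E p^*(T_q)\le\kappa^{-1}\E p^*(S)\le(c\kappa)^{-1}\P(\Z\ge\gamma v).
\]
Replace $v$ by $\gamma v$ and apply \eqref{rev0}.
\end{proof}

\subsection{Proof of Theorem \ref{th:sharp}}\label{pf:sharp}

By scaling the inputs we may take $b=1$. Part (i) follows from Lemma \ref{lem:upper} with $z=\ip sv$ and $M_X(s)\le e^{|s|}$, after optimizing over $s$.

For (ii), let $\vartheta=\Lambda(g_s)$, which is nonincreasing. In Section \ref{pf:prelim} the batches were read from the oldest to the youngest. In the opposite direction the same tilt gives a submartingale, namely
\[
U_n=\exp\Big\{\sum_{i=0}^{n-1}g_s(T_i)+\int_{T_n}^\infty\vartheta\Big\},\qquad n\ge0.
\]
Indeed $U_{n+1}/U_n\ge\exp\{g_s(T_n)-\tau_{n+1}\vartheta(T_n)\}$, which has conditional mean one. Now $U_0=e^{K(s)}$, $U_n\to U:=\exp\sum_{i\ge0}g_s(T_i)$, and $U_n\le e^{K(s)}U$. So $\E U\ge e^{K(s)}$, by dominated convergence if $\E U<\infty$ and trivially otherwise. As $g_s(0)\le|s|$,
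\[
K(s)\le|s|+\log M^0(s),\qquad\text{and hence}\qquad I^0(v)\le I(v+\one).
\]
Lemma \ref{lem:reverse} with $\gamma=c=1$ now gives (ii).

For (iii), {\bf (B1)} implies $\LT(u)\le Cu^{-\alpha}$, so $\Lambda(a)\le Ce^{a/\alpha}$. For $\theta\ge1$ we have $g_{\theta\one}\le k\theta$ and $g_{\theta\one}\le e^{k\theta}\W$. By convexity of $\Lambda$,
\[
K(\theta\one)\le\frac{\Lambda(k\theta)}{k\theta}\,e^{k\theta}\int_0^\infty\W\le e^{C\theta}.
\]
Taking $\theta=C^{-1}\log|w|$ gives $I(w)\ge c_0|w|\log|w|$ for some $c_0>0$ and all $w\ge0$ with $|w|$ large. For any $C'>0$ it follows that
\[
I(w+C'\one)\ge I\big((1+C'/|w|)w\big)\ge I(w)+C'c_0\log|w|.
\]
With $w=v+(C_k+q)\one$ and $C'$ large, the last term absorbs the prefactor in (ii).\hfill$\Box$

\subsection{Proof of Theorem \ref{th:general}}\label{pf:general}

Fix $\rho>1$ and a finite $r>0$ with $e^{\delta r}\le\rho$, so that \eqref{H1} and \eqref{H2} hold with $\gamma=1/\rho$. Since $\rho$ is arbitrary, it is enough to prove \eqref{general} with a fixed power of $\rho$ in place of $\rho$. In Steps 1 to 3 the constants do not depend on $s$, $v$, $t$ or the law of $X$.

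\smallskip
\noindent{\bf Step 1: Preliminary estimates.} For every $x>0$ we have $\LT(u)\ge F(x)e^{-ux}$, so $\Lambda(a)\ge(a+\log F(x))/x$. Hence $\Lambda(a)/a\to\infty$. Jensen's inequality gives $K(s)\ge\int_0^\infty\Lambda(s_j\E[Y(x)_j])\,dx$ for each coordinate $j$. Thus $K(s)/|s|\to\infty$ as $|s|\to\infty$, and $I$ is finite.

Conditioning on $\{\tau\le r\}$ can only increase the mean of $e^{-u(\tau\wedge r)}$, so
\begin{equation}\label{short}
F(r)\LT(u)\le F(r)\,\E e^{-u(\tau\wedge r)}\le\E[e^{-u\tau};\tau\le r]\le\LT(u).
\end{equation}
For each $B>0$ there is $C$ with $B(e^y-1)\le e^{\rho y}-1+C$ for all $y\ge0$. Using this on $\{\max_jL_j>x\}$ gives
\begin{equation}\label{amplify}
B(e^{g_s(x)}-1)\le e^{g_{\rho s}(x)}-1+C\,\W(x).
\end{equation}

\noindent{\bf Step 2: Upper estimate.} The function $G(y)=\Lambda(\log(1+y))$ is the inverse of $(1-\LT)/\LT$. Let $G_r$ be its analogue for $\tau\wedge r$. The ratio $(1-\LT(u))/(1-\E e^{-u(\tau\wedge r)})$ is bounded, since it has finite limits at $0$ and $\infty$. Together with \eqref{short}, this gives $G_r(y)\le G(By)$ for some $B$ and all $y$. By \eqref{amplify} with $2B$ in place of $B$, we have $B(e^{g_s}-1)\le\max\{e^{g_{\rho s}}-1,C\W\}$. Hence
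\[
K_r(s)\le K(\rho s)+\int_0^\infty G(C\W(x))\,dx,
\]
and the integral is finite. Lemma \ref{lem:upper} yields
\begin{equation}\label{up}
\log\P(\tilde Z(t)\ge v)\le\log M_X(s)+K(\rho^2s)-\ip sv+C,\qquad t\in[0,\infty].
\end{equation}

\noindent{\bf Step 3: Lower estimate for $X\le\one$.} Define $a_0>0$ by $e^{(\rho-1)a_0}F(r)c=2$. Let
\[
D=\{x\ge0:g_s(x)\ge a_0\},\qquad D'=\{x\ge0:[x,x+r)\cap D\ne\emptyset\},
\]
\[
\Theta(x)=\int_{D\cap[x,\infty)}\Lambda(g_s),\qquad U(x)=e^{-\Theta(x)}\,\E\exp\sum_{i\ge0}g_{\rho^2s}(x+T_i),\qquad u_*=\inf_{D'}U.
\]
Note that $u_*\ge e^{-K(s)}>0$. We first check that $U(x)\ge\min\{1,cu_*\}$ for all $x\ge0$. If $D\cap[x,\infty)$ is empty, then $U(x)\ge1$. Otherwise let $y$ be its infimum. With probability at least $c$, the walk $x+T_i$ visits $(y-r,y]$. The point $x'$ of its first visit lies in $D'$ and has $\Theta(x')=\Theta(x)$. Restarting there gives $U(x)\ge cu_*$.

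Now let $x\in D'$. By \eqref{H1}, $g_{\rho s}(x)\ge a_0$, so $g_{\rho^2s}(x)\ge g_{\rho s}(x)+(\rho-1)a_0$. Also $\Theta(x)-\Theta(x+\tau)\le\tau\Lambda(g_{\rho s}(x))$ when $\tau\le r$. Conditioning on the first step and using \eqref{short},
\[
U(x)\ge e^{g_{\rho^2s}(x)}\,\E\big[e^{-\tau\Lambda(g_{\rho s}(x))};\tau\le r\big]\min\{1,cu_*\}\ge2\min\{1/c,u_*\}.
\]
As $u_*>0$, taking the infimum over $D'$ forces $u_*\ge1/c$. Hence $U(0)\ge1$, which implies
\begin{equation}\label{dense}
\int_D\Lambda(g_s)\le\rho^2|s|+\log M^0(\rho^2s).
\end{equation}

To treat the complement of $D$, choose $B$ so large that $\Lambda(a)\le(\rho-1)(c/r)\log(1+Ba)$ at $a=a_0$. By convexity this then holds on $[0,a_0]$. By \eqref{amplify}, $\Lambda(g_s)\le(\rho-1)(c/r)(g_{\rho s}+C\W)$ outside $D$. Jensen's inequality, \eqref{H1} and \eqref{H2} give
\[
\log M^0(\rho^2s)\ge\E\sum_{i\ge1}g_{\rho^2s}(T_i)\ge\frac1r\,\E\sum_{i\ge1}\int_{T_i}^{T_i+r}g_{\rho s}\ge\frac cr\int_r^\infty g_{\rho s}.
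\]
So the integral of $\Lambda(g_s)$ outside $D$ is at most $r\Lambda(a_0)+(\rho-1)\log M^0(\rho^2s)+C$. Adding \eqref{dense}, we find $K(s)\le\log M^0(\rho^3s)+\rho^3|s|+C$, and thus $I^0(v)\le I(\rho^3(v+\one))+C$. Lemma \ref{lem:reverse} and scaling now show that, whenever $X\le b\one$,
\begin{equation}\label{low}
-\log\P(\Z\ge v)\le I(\rho^5v+C_0b\one)+C_0\log(2+|v|/b),
\end{equation}
where $C_0$ depends neither on $b$ nor on the law of $X$.

\smallskip
\noindent{\bf Case (i): $X$ is bounded.} Since $I$ is finite, convex and nonnegative, for each fixed $w_0$ there is $C$ such that
\begin{equation}\label{absorb}
I(w+w_0)\le\rho^{-1}I(\rho w)+C,\qquad w\in\R^k.
\end{equation}
By \eqref{up} and \eqref{absorb}, $-\log\P(\tilde Z(t)\ge v)\ge I((v-b\one)/\rho^2)-C\ge I(v/\rho^3)-C$. By \eqref{low} and \eqref{absorb},
\[
-\log\P(\Z\ge v)\le\rho^{-1}I(\rho^6v)+C\log(2+|v|).
\]
This is at most $I(\rho^6v)+C$, because $I(\rho^6v)\ge|v|-K(\one)$.

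\smallskip
\noindent{\bf Case (ii): $k=1$ and $X$ is NBU.} Since $\int_0^\infty\P(x<L_1\le x+r)\,dx>0$, there is $p>0$ such that the integrand is at least $p$ on a set of measure at least $p$. On that set $g_{\rho s}\ge\log M_X(s)+\log p$. As $\Lambda(a)/a\to\infty$, for each $\varepsilon>0$ there is $C_\varepsilon$, independent of the law of $X$, such that
\begin{equation}\label{onejump}
\log M_X(s)\le\varepsilon K(\rho s)+C_\varepsilon,\qquad s\ge0.
\end{equation}
With $\varepsilon=\rho-1$, \eqref{up} becomes $\log\P(\tilde Z(t)\ge v)\le K(\rho^3s)-sv+C$. This proves the upper bound.

For the lower bound, truncate the inputs at $b=\eta v$, where $\eta=(\rho^6-\rho^5)/C_0$. Let $K^b$ and $I^b$ correspond to $X\wedge b$. Truncation decreases $\Z$, so \eqref{low} gives
\begin{equation}\label{trunc}
-\log\P(\Z\ge v)\le I^b(\rho^6v)+C.
\end{equation}
In the supremum defining $I^b(\rho^6v)$ we need only consider $s$ with $K^b(s)\le s\rho^6v$. Apply \eqref{onejump} to $X\wedge b$ at $s/\rho$, with $\varepsilon\rho^6=\eta(\rho^{-1}-\rho^{-2})$. Markov's inequality gives
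\[
\P(X>b)\le e^{-sb/\rho}M_{X\wedge b}(s/\rho)\le e^{C_\varepsilon-sb/\rho^2}.
\]
For $0\le s'\le s/\rho^3$ it follows that $\zeta:=e^{s'b}\P(X>b)\le e^{C_\varepsilon/\rho}\P(X>b)^{1-1/\rho}$. So $\zeta\le1-1/\rho$ for all $v\ge v_0$, where $v_0$ does not depend on $s$ or $s'$. By the NBU property, $\P(X>nb+y)\le\P(X>b)^n\P(X>y)$. Hence
\[
M_X(s')-1=\sum_{n\ge0}\int_0^bs'e^{s'(nb+y)}\P(X>nb+y)\,dy\le\frac{M_{X\wedge b}(s')-1}{1-\zeta}\le M_{X\wedge b}(\rho s')-1.
\]
Take $s'=\rho^{-3}se^{-\delta(L_1-x)}\ind_{\{L_1>x\}}$ and average over $L_1$. This gives $K(s/\rho^3)\le K^b(s)$, and therefore $I^b(\rho^6v)\le I(\rho^9v)$. With \eqref{trunc}, the lower bound follows for $v\ge v_0$. For smaller $v$ it follows from $\P(\Z\ge v)\ge\P(\Z\ge v_0)>0$.\hfill$\Box$

\subsection{Proof of Corollaries \ref{cor:queue} and \ref{cor:exp}}\label{pf:cor}

Under \eqref{regular}, $G(y)\sim y/\E\tau$ as $y\to0$ and $G(y)\sim(ay)^{1/\alpha}$ as $y\to\infty$. We claim that in both cases of Corollary \ref{cor:queue},
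\begin{equation}\label{Gint}
\int_0^\infty G(y\W(x))\,dx\sim By^{1/\nu},\qquad y\to\infty.
\end{equation}
In case (a) this follows by dominated convergence, since $y^{-1/\alpha}G(y\W)\le C(\W+\W^{1/\alpha})$ for $y\ge1$. In case (b), replace $x$ by $y^{1/\beta}x$ and dominate by $G(Cx^{-\beta})$, which is integrable because $1<\beta<\alpha$.

In Corollary \ref{cor:queue}, $K(s)$ is the integral in \eqref{Gint} with $y=e^s-1$, and we set $s_v=\nu\log(\nu v/B)$. In Corollary \ref{cor:exp}, by lack of memory, $K(s)$ is the same integral with
\[
y=\E\exp(se^{-\delta L_1})-1\sim\frac{\mu e^s}{\delta s},\qquad s\to\infty.
\]
Here $\nu=\alpha$ and $B=\alpha a^{1/\alpha}/\mu$, and we set $s_v=\nu\log(\nu v/B)+\log(\alpha\delta\mu^{-1}\log v)$.

In both situations $K(s_v+u)/v\to\nu e^{u/\nu}$ as $v\to\infty$, for each real $u$. The concave functions $u-K(s_v+u)/v$ thus converge to a function with a unique maximum $-\nu$, attained at $u=0$. Their suprema converge to the same value, so $I(v)/v=s_v-\nu+o(1)$. Theorem \ref{th:sharp}(iii) gives $\P(\Z\ge v)^{1/v}\sim e^{\nu-s_v}$, which is the stated tail in each corollary.

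Finally, $I(v)\sim\nu v\log v$. At $v=xn/(\nu\log n)$ we have
\[
\log v-I(v)/n-\log\frac n{\nu\log n}\longrightarrow\log x-x,
\]
and the left side is concave in $x$. Hence $u_n\sim n/(e\nu\log n)$, and Corollary \ref{cor:moments} gives the asymptotics of $\chi_n$.\hfill$\Box$

\end{document}
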